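# A Duality-Free Proof of the Risk Bound for Private Kernel Learning via $K$-means Nyström Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Ahn, and Park (2024) reduce differentially private kernel empirical risk minimization to a linear problem by means of Nyström features built on private $K$-means centroids. Their main guarantee bounds the excess empirical risk by the error of the linear solver plus a multiple of the Nyström error, which is in turn controlled by the $K$-means cost. The risk bound relies on an imported lemma that comes from convex duality. We replace that lemma by a three-step inequality: projecting a predictor onto the landmark subspace raises the loss at most linearly in the discarded component and lowers the regularizer quadratically, so it suffices to complete a square. The argument covers all Lipschitz losses, convex or not, and gives the exact worst-case cost of the reduction. We also shorten the proof of the $K$-means bound. The Lipschitz constant $c$ of the loss enters our result as $c^2$, where the original statement has $c$. Our bound implies the printed one for $c\le1$, and we show that the printed one is false for every $c>1$.

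## 1 Introduction

A kernel predictor is usually stored as a combination of kernel functions centered at the training points. This is costly for large samples, and it is an obstacle to *differential privacy* (DP), because the representation reveals the data. Both problems can be addressed by mapping the data to a finite-dimensional feature space and running private linear empirical risk minimization (ERM) there. Chaudhuri et al. (2011) did so for translation-invariant kernels, using random Fourier features.

Lee et al. (2024) handle general kernels by using Nyström features whose landmarks come from private $K$-means. We take their main theorem to be the guarantee for this algorithm. It consists of the excess risk bound (their Theorem 4), together with the privacy statement (their Theorem 3) and the bound on the Nyström error by the quantization error (their Theorem 1). We prove all three.

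The substance of the risk bound is an estimate of how much the optimal value grows when the hypothesis space shrinks to the span of the landmarks. Lee et al. quote this estimate from Yang et al. (2012). We derive it directly from the Lipschitz condition and the Pythagorean theorem.

### 1.1 Related Works

**ERM on a Nyström subspace.** For convex losses, the comparison of optimal values is due to Yang et al. (2012). Their route, the simplest earlier one known to us, passes through the dual problem
$$\max_{\alpha\in[-c,c]^n}\Big\{-\frac1n\sum_{i=1}^n l^*(\alpha_i,y_i)-\frac{\alpha^T\mathbf K\alpha}{2\lambda n^2}\Big\},$$
where $l^*$ is the convex conjugate of the loss and $\mathbf K$ is the kernel matrix. One represents the loss by its conjugate, bounds the domain of the conjugate, and exchanges a minimum with a maximum. One then solves the inner problem over both the full space and the subspace, and compares the two duals. For a non-convex loss there can be a duality gap. This route therefore does not reach the generality stated by Lee et al., who assume only a Lipschitz loss.

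Della Vecchia et al. (2022, Eq. (76); see also 2024) use the Lipschitz condition to compare the population risks of a predictor and its projection. Our first step is the same. Their estimate does not use the decrease of the regularizer, and its empirical analogue scales with the square root of the Nyström error. The use of the Pythagorean theorem on the regularizer comes from the standard proof of the representer theorem (Schölkopf et al., 2001). Our proof combines these two ideas.

**Nyström error and clustering.** Zhang et al. (2008) related the Nyström error to quantization, and Oglic and Gärtner (2017) related it to clustering in feature space. The description of the error by projection residuals is standard (Gittens, 2011; Jin et al., 2013). So is bounding a residual by trying a convenient approximant, as is done for the power function in scattered data approximation (Wendland, 2005). Lee et al. use the best multiple of the nearest landmark's feature vector, as does Kohout (2026) for the Gaussian kernel.

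### 1.2 Main Contributions

**A direct proof of the risk bound.** Theorem 2 compares every predictor with its projection. Its proof is a single display, with no conjugate function, minimax theorem, or optimality condition. Table 1 compares it with the earlier arguments.

Table 1: Arguments that bound the cost of restricting ERM to the landmark subspace.

| Argument | Duality-free | Non-convex loss | Linear in the Nyström error |
|---|---|---|---|
| Yang et al. (2012), used by Lee et al. (2024) | ✗ | ✗ | ✓ |
| Projection step of Della Vecchia et al. (2022) | ✓ | ✓ | ✗ |
| This paper | ✓ | ✓ | ✓ |

**A shorter proof of the $K$-means bound.** Optimizing the multiple of the nearest landmark produces a quotient of kernel values, which Lee et al. estimate in five steps. We take the multiple to be one, which removes the quotient and gives the same constant. This is a smaller simplification, made with standard tools.

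**The correct constant.** We show that our estimate is attained and that the factor $c$ in the printed risk bound must be $c^2$.

## 2 Preliminaries

### 2.1 Differential Privacy

Two datasets of size $n$ are neighbors if they differ in at most one record.

**Definition 2.1** (Dwork et al., 2006a)**.** A randomized algorithm $M$ is $(\epsilon,\delta)$-DP if $\mathbb P(M(D)\in A)\le e^\epsilon\,\mathbb P(M(D')\in A)+\delta$ for all neighbors $D,D'$ and all measurable $A$. We write $\epsilon$-DP when $\delta=0$.

The following standard fact is used only for the privacy claim.

**Proposition 1** (Composition and post-processing; Dwork et al., 2006a)**.** *Suppose that $M_1$ is $(\epsilon_1,\delta_1)$-DP and that $M_2(\cdot,z)$ is $(\epsilon_2,\delta_2)$-DP for each $z$. Draw $Z=M_1(D)$ and then $u=M_2(D,Z)$. Releasing any fixed function of $(Z,u)$ is $(\epsilon_1+\epsilon_2,\delta_1+\delta_2)$-DP.*

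### 2.2 Kernels and Nyström Features

Let $k$ be a positive semidefinite kernel on $\mathcal X\subset\mathbb R^d$, with reproducing kernel Hilbert space $\mathcal H_k$ and feature map $\phi(x)=k(x,\cdot)$. Thus $f(x)=\langle f,\phi(x)\rangle$. Norms and inner products without a subscript are those of $\mathcal H_k$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms.

Given landmarks $Z=\{z_1,\dots,z_m\}\subset\mathcal X$, let $P$ be the orthogonal projection onto $\mathcal S=\operatorname{span}\{\phi(z):z\in Z\}$. The kernel matrix of $x_1,\dots,x_n$ and its Nyström approximation are
$$\mathbf K=[\langle\phi(x_i),\phi(x_j)\rangle]_{n\times n},\qquad \hat{\mathbf K}=[\langle P\phi(x_i),P\phi(x_j)\rangle]_{n\times n}.$$
By orthogonality, their difference is the Gram matrix of the residuals:
$$\mathbf K-\hat{\mathbf K}=[\langle r_i,r_j\rangle]_{n\times n},\qquad r_i:=\phi(x_i)-P\phi(x_i).\tag{1}$$

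The algorithm needs coordinates on $\mathcal S$. Diagonalize $[k(z_i,z_j)]_{m\times m}=\mathbf U\mathbf\Sigma\mathbf U^T$ and set $b_i=\sum_j[(\mathbf\Sigma^\dagger)^{1/2}\mathbf U^T]_{ij}\,\phi(z_j)$, where $\dagger$ denotes the pseudoinverse. The Gram matrix of the $b_i$ is $\mathbf\Sigma^\dagger\mathbf\Sigma$, a diagonal matrix with $\dim\mathcal S$ ones and otherwise zeros. Hence the nonzero $b_i$ form an orthonormal basis of $\mathcal S$. When $R^2:=\sup_xk(x,x)$ is finite and positive, the Nyström features are
$$\varphi(x):=\tfrac1R\big(b_1(x),\dots,b_m(x)\big)^T .$$
They lie in the unit ball, since $\|\varphi(x)\|_2=\|P\phi(x)\|/R$.

### 2.3 Problem Formulation

Fix a dataset $D=\{(x_i,y_i)\}_{i=1}^n$, a loss $l\ge0$, and $\lambda>0$. The kernel objective and its linear counterpart are
$$L(f)=\frac1n\sum_{i=1}^n l(f(x_i),y_i)+\frac\lambda2\|f\|^2,\qquad J(u)=\frac1n\sum_{i=1}^n l\big(R\,u^T\varphi(x_i),y_i\big)+\frac\lambda2\|u\|_2^2 .$$
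The excess empirical risk of $f$ is $L(f)-\inf_{\mathcal H_k}L$. The factor $R$ in $J$ undoes the normalization of the features, so that $u$ and $\sum_ju_jb_j$ make the same predictions. Lee et al. leave this factor implicit.

We call the loss *$c$-Lipschitz* if $|l(t,y)-l(t',y)|\le c|t-t'|$ for all $t,t',y$.

## 3 Main Results

The proofs are in the Appendix.

### 3.1 $K$-means Nyström Approximation

The first result holds for any landmarks, in particular for privately chosen ones. Its outer inequality is Theorem 1 of Lee et al.

**Theorem 1.** *Let $k$ be $c'$-Lipschitz in each argument, and put $d_i=\min_{z\in Z}\|x_i-z\|_2$. Then*
$$\|\mathbf K-\hat{\mathbf K}\|_F\le2c'\sum_{i=1}^nd_i\le2c'\sqrt{n\sum_{i=1}^nd_i^2}.$$

### 3.2 Scalable DP Kernel ERM

The next inequality takes the place of the duality lemma.

**Theorem 2.** *If the loss is $c$-Lipschitz, then every $f\in\mathcal H_k$ satisfies*
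$$L(Pf)-L(f)\le\frac{c^2}{2\lambda n^2}\max_{s\in\{\pm1\}^n}s^T(\mathbf K-\hat{\mathbf K})s\le\frac{c^2\|\mathbf K-\hat{\mathbf K}\|_2}{2\lambda n}.\tag{2}$$

If $\mathcal S$ contains every $\phi(x_i)$, the right side vanishes and we recover the representer theorem for this objective.

We apply (2) to the following procedure, which combines Algorithms 1 and 2 of Lee et al.

---

**Algorithm 1** DP kernel ERM (Lee et al., 2024)

**Input**: data $D$, kernel $k$, dimension $m$, privacy parameters $\epsilon,\delta$.

1. Compute $\epsilon/2$-DP $K$-means centroids. Complete them to a set $Z$ of $m$ landmarks without further access to $D$.
2. Form $b_1,\dots,b_m$ and $\varphi$ as in Section 2.2.
3. Run an $(\epsilon/2,\delta)$-DP linear ERM solver for $J$ on $\{(\varphi(x_i),y_i)\}_{i=1}^n$, obtaining $\tilde u\in\mathbb R^m$.

**Output**: $\tilde f=\sum_j\tilde u_jb_j$.

---

**Theorem 3** (Main theorem)**.** *Algorithm 1 is $(\epsilon,\delta)$-DP. Suppose that the loss is $c$-Lipschitz and that, on every dataset with inputs in the unit ball, the linear solver has excess empirical risk at most $\mathcal E_{n,m}(\beta)$ with probability at least $1-\beta$. Then, with probability at least $1-\beta$,*
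$$L(\tilde f)-\inf_{\mathcal H_k}L\le\mathcal E_{n,m}(\beta)+\frac{c^2\|\mathbf K-\hat{\mathbf K}\|_2}{2\lambda n}.\tag{3}$$
*If $k$ is also $c'$-Lipschitz in each argument, the last term is at most $\frac{c^2c'}{\lambda}\big(\frac1n\sum_id_i^2\big)^{1/2}$.*

*Remarks.* Theorem 4 of Lee et al. is (3) with $c$ in place of $c^2$. For $c\le1$, which includes the hinge and logistic losses, (3) implies that statement. For $c>1$ that statement is false, as Section 4 shows. The discrepancy appears to be a dropped exponent, since the duality argument also gives $c^2$.

## 4 Examples

These examples concern the constants and are not used in the proofs of Theorems 1–3.

**The projection inequality is attained.** Fix any bounded kernel, inputs, and landmarks. Take labels $y\in\{\pm1\}^n$ and the loss $l(t,y)=c\max(0,\tau-yt)$ with $\tau=cR^2/\lambda$. Put $w=\frac1n\sum_iy_i\phi(x_i)$. Then
$$L(f)\ge c\tau-c\langle f,w\rangle+\frac\lambda2\|f\|^2,\tag{4}$$
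with equality on the ball $\|f\|\le cR/\lambda$, where $|f(x_i)|\le\tau$. The right side of (4) is minimized over $\mathcal H_k$ at $cw/\lambda$ and over $\mathcal S$ at $cPw/\lambda$. Both points lie in that ball, so
$$\min_{\mathcal S}L-\min_{\mathcal H_k}L=\frac{c^2\|w-Pw\|^2}{2\lambda}=\frac{c^2}{2\lambda n^2}\,y^T(\mathbf K-\hat{\mathbf K})y.\tag{5}$$
The middle expression in (2) is therefore exactly the largest gap that a $c$-Lipschitz loss and a choice of labels can produce.

**The square on $c$ is necessary.** Let $c>1$, $\lambda=c$, $\mathcal X=[0,1]$, and $k(x,x')=\mathbf 1(x=x')$, with the loss above. Let $D_x$ consist of $n$ copies of $(x,1)$.

Since $|Z|\le m$, only countably many points have positive probability of being a landmark when the input is $D_0$. Choose $x$ outside this set. Step 1 is $\epsilon/2$-DP, and $n$ record changes turn $D_0$ into $D_x$. Hence $x\notin Z$ almost surely on input $D_x$ as well.

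On that input, $\hat{\mathbf K}=0$ and $\mathbf K$ is the all-ones matrix. By (5), every element of $\mathcal S$ has excess risk at least $c/2$. The printed bound equals $\mathcal E_{n,m}(\beta)+1/2$, so it fails almost surely once $\mathcal E_{n,m}(\beta)<(c-1)/2$.

Such a solver exists for large $n$. For inputs $a_i$ in the unit ball and labels $\pm1$, put $\bar a=\frac1n\sum_iy_ia_i$. As in (4), $J(u)-\min J=\frac c2\|u-\bar a\|_2^2$ for $\|u\|_2\le1$. The vector $\bar a$ has $\ell_1$-sensitivity at most $2\sqrt m/n$, so adding independent Laplace noise of scale $4\sqrt m/(n\epsilon)$ to its coordinates is $\epsilon/2$-DP (Dwork et al., 2006b). Projecting the result onto the unit ball gives $\mathcal E_{n,m}(\beta)=O(n^{-2})$ when the other parameters are fixed.

**The constant in Theorem 1 is optimal.** Take $k(x,x')=e^{-c'|x-x'|}$ on $\mathbb R$, one landmark at $0$, and all inputs at $t>0$. Then $\|\mathbf K-\hat{\mathbf K}\|_F=n(1-e^{-2c't})$, while the bound is $2c'nt$. The ratio tends to one as $t\to0$.

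## 5 Discussion, Limitations, and Future Work

The utility of the private Nyström reduction follows from two properties of an orthogonal projection. It gives the nearest point of the subspace, which yields Theorem 1. It also splits the squared norm, which yields Theorem 2. Convexity matters only if the chosen linear solver requires it.

Like the original result, Theorem 3 takes the solver's guarantee as a hypothesis and is stated in terms of the landmarks actually selected. It concerns empirical risk and requires $\lambda>0$. We have not treated the separate results of Lee et al. on kernel mean embeddings and data release.

Equation (5) shows that the worst-case quality of a landmark set is measured by $\max_ss^T(\mathbf K-\hat{\mathbf K})s$, for which the $K$-means cost gives only an upper bound. It would be useful to know whether landmarks can be chosen privately and efficiently for this criterion itself.

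## References

Chaudhuri, K., Monteleoni, C., and Sarwate, A. D. (2011). Differentially private empirical risk minimization. *J. Mach. Learn. Res.*, 12:1069–1109.

Della Vecchia, A., De Vito, E., Mourtada, J., and Rosasco, L. (2024). The Nyström method for convex loss functions. *J. Mach. Learn. Res.*, 25:1–60.

Della Vecchia, A., et al. (2022). Regularized ERM on random subspaces. arXiv:2212.01866.

Dwork, C., Kenthapadi, K., McSherry, F., Mironov, I., and Naor, M. (2006a). Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT 2006*, pages 486–503.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006b). Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography*, pages 265–284.

Gittens, A. (2011). The spectral norm error of the naive Nyström extension. arXiv:1110.5305.

Jin, R., Yang, T., Mahdavi, M., Li, Y.-F., and Zhou, Z.-H. (2013). Improved bounds for the Nyström method with application to kernel classification. *IEEE Transactions on Information Theory*, 59(10). arXiv:1111.2262.

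Kohout, J. (2026). A fixed-landmark approximation of the maximum mean discrepancy: guarantees and position among MMD estimators. arXiv:2612.22417.

Lee, B., Ahn, J., and Park, C. (2024). Differential privacy in scalable general kernel learning via $K$-means Nyström random features. In *Advances in Neural Information Processing Systems*, volume 37.

Oglic, D. and Gärtner, T. (2017). Nyström method with kernel K-means++ samples as landmarks. In *Proceedings of the 34th International Conference on Machine Learning*, pages 2652–2660.

Schölkopf, B., Herbrich, R., and Smola, A. J. (2001). A generalized representer theorem. In *Computational Learning Theory*, pages 416–426.

Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.

Yang, T., Li, Y.-F., Mahdavi, M., Jin, R., and Zhou, Z.-H. (2012). Nyström method vs random Fourier features: A theoretical and empirical comparison. In *Advances in Neural Information Processing Systems*, volume 25, pages 476–484.

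Zhang, K., Tsang, I. W., and Kwok, J. T. (2008). Improved Nyström low-rank approximation and error analysis. In *Proceedings of the 25th International Conference on Machine Learning*, pages 1232–1239.

## 6 Appendix

### 6.1 Proof of Theorem 1

Let $z$ be a landmark nearest to $x_i$. Since $\phi(z)\in\mathcal S$,
$$\|r_i\|^2\le\|\phi(x_i)-\phi(z)\|^2=[k(x_i,x_i)-k(x_i,z)]+[k(z,z)-k(x_i,z)]\le2c'd_i .$$
By (1) and the Cauchy–Schwarz inequality, used first in $\mathcal H_k$ and then in $\mathbb R^n$,
$$\|\mathbf K-\hat{\mathbf K}\|_F=\Big(\sum_{i,j}\langle r_i,r_j\rangle^2\Big)^{1/2}\le\sum_i\|r_i\|^2\le2c'\sum_id_i\le2c'\sqrt{n\sum_id_i^2}.\qquad\square$$

### 6.2 Proof of Theorem 2

Put $g=f-Pf$. Since $g\perp\mathcal S$, we have $g(x_i)=\langle g,r_i\rangle$ and $\|f\|^2=\|Pf\|^2+\|g\|^2$. Choose $s_i\in\{\pm1\}$ with $s_ig(x_i)=|g(x_i)|$, and let $v=\frac1n\sum_is_ir_i$. The Lipschitz condition gives
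$$L(Pf)-L(f)\;\le\;\frac cn\sum_i|g(x_i)|-\frac\lambda2\|g\|^2\;=\;c\langle g,v\rangle-\frac\lambda2\|g\|^2\;\le\;\frac{c^2}{2\lambda}\|v\|^2,$$
where the last step is $\|\lambda g-cv\|^2\ge0$. By (1), $\|v\|^2=s^T(\mathbf K-\hat{\mathbf K})s/n^2$. For every sign vector this is at most $\|\mathbf K-\hat{\mathbf K}\|_2/n$, because $\|s\|_2^2=n$. $\square$

### 6.3 Proof of Theorem 3

*Privacy.* For fixed $Z$, the map $\varphi$ acts on each record separately, so it sends neighbors to neighbors. The output is a function of $(Z,\tilde u)$, and Proposition 1 applies.

*Risk.* Condition on $Z$. The features lie in the unit ball, so with probability at least $1-\beta$ we have $J(\tilde u)\le\inf J+\mathcal E_{n,m}(\beta)$.

A vector $u$ and the function $\sum_ju_jb_j$ make the same predictions, and $\|\sum_ju_jb_j\|\le\|u\|_2$. Thus $L(\tilde f)\le J(\tilde u)$. For $f\in\mathcal H_k$, the vector $u_f=(\langle f,b_j\rangle)_{j\le m}$ represents $Pf$ and has the same norm, so $J(u_f)=L(Pf)$. On the event above, Theorem 2 now gives, for every $f$,
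$$L(\tilde f)\le J(\tilde u)\le L(Pf)+\mathcal E_{n,m}(\beta)\le L(f)+\mathcal E_{n,m}(\beta)+\frac{c^2\|\mathbf K-\hat{\mathbf K}\|_2}{2\lambda n}.$$
Taking the infimum over $f$ gives (3). The probability bound holds for each $Z$, and hence unconditionally. The final assertion follows from $\|\cdot\|_2\le\|\cdot\|_F$ and Theorem 1. $\square$
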